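\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Estimating quantum thermal properties by slicing and rewinding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Chen and Gily\'en that
$\CO(\log(M)/\veps^2)$ copies of a Gibbs state $\rho\propto e^{-\beta H}$ and
Hamiltonian simulation time $\widetilde{\CO}(\beta M/\veps^2)$ suffice to
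estimate $M$ bounded observables to error $\veps$. We first measure the energy
of each copy and add exponentially distributed noise. Conditioned on the result,
the state is proportional to the identity below an energy threshold. Any
observable cut off at that threshold commutes with the state, and can therefore
be measured without disturbing it. The proof needs no Gibbs sampler, detailed
balance, Lindbladian simulation or singular value transformation. The only
quantum algorithm it imports is textbook phase estimation.
\end{abstract}

\section{Introduction}

A classical sample from a thermal distribution can be inspected many times, so
$\CO(\log(M)/\veps^2)$ samples determine $M$ expectation values. A quantum
sample is usually spoiled by the first measurement, and replacing it may be the
most expensive part of a simulation. Chen and Gily\'en~\cite{CG26} showed that
the classical sample complexity can nevertheless be attained efficiently,
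provided that one can evolve under the Hamiltonian. Their proof turns a quantum
Gibbs sampler into a measurement, and so rests on the theory and implementation
of exactly detailed-balanced quantum dynamics.

Here we prove their theorem with a different protocol. The proof is:
\begin{itemize}
\item \textbf{Elementary.} Given phase estimation, it consists of Bayes' rule,
a calculation in a two-dimensional space, and Hoeffding's inequality.
\item \textbf{Of full strength.} It covers every Hamiltonian, temperature and
list of bounded observables, with the same sample, query and time bounds. The
copies are measured separately and nonadaptively.
\end{itemize}
It is based on the following observation:
\begin{center}
\emph{an energy measurement with exponential noise makes the Gibbs state flat
below a threshold.}
\end{center}
A state commutes with every operator supported where it is flat. So one
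measurement, chosen without reference to the observables, prepares the copy for
all $M$ of them.

\subsection{Prior work}

Estimating many observables from few copies is Aaronson's shadow tomography
problem~\cite{Aar18}. Dimension-free polylogarithmic sample bounds are now
available for arbitrary states~\cite{JHL26,GPSTW26}, but we know of no way to
derive the efficient thermal protocol from them.

The closest work is~\cite{CG26}. We keep its outer strategy, which is to measure
all observables in turn on each copy, preserve the state on average, and take a
union bound. We replace the construction of the measurement, where the
difficulty lies (Table~\ref{tab:compare}). In~\cite{CG26}, a filtered version of
the observable defines a completely positive map $\mathcal T$ satisfying KMS
detailed balance. This is completed to a channel by the Kraus operator
\begin{equation}\label{eq:reject}
\sqrt{\sqrt{\rho}\,(I-\mathcal T^\dagger[I])\sqrt{\rho}}\;\rho^{-1/2},
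\end{equation}
whose efficient implementation is a main result of~\cite{GCDK24}. That
implementation requires a weak measurement, so a further argument about
correlated repetitions is needed to reach the optimal sample count. A second
route, sketched in~\cite{CG26}, uses the coherent correction term
of~\cite{CKG23} and a high-precision Lindbladian simulation that records its
jumps.

Jiang, Leng and Lin~\cite{JLL26} gave Gibbs-preserving measurements for
observables commuting with $H$. Chen, Jiang, Li and Ying~\cite{CJLY26} treated
general observables independently of~\cite{CG26}, also
using~\eqref{eq:reject}. They have a simpler measurement as well, but it
disturbs the state and relies on a gapped Gibbs sampler to repair it.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{3.3cm}p{3.6cm}p{8.3cm}@{}}
\toprule
Proof & Why the copy survives & Imported algorithms\\
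\midrule
\cite{CG26}, discrete time & KMS detailed balance &
Operator Fourier transform, implementation of~\eqref{eq:reject}, robust
oblivious amplitude amplification\\
\cite{CG26}, continuous time & KMS detailed balance &
Operator Fourier transform, implementation of the coherent term, Lindbladian
simulation\\
This paper & Commutation & Phase estimation\\
\bottomrule
\end{tabular}
\caption{What the proofs of Theorem~\ref{thm:main} depend on.}
\label{tab:compare}
\end{table}

Each of our ingredients has a history. Flattening a distribution with an
auxiliary variable is classical slice sampling~\cite{ES88,Nea03}, and is related
to Creutz's demon~\cite{Cre83}. Moussa~\cite{Mou19} used energy measurements
with known Gaussian noise, at a simulation cost of order $\beta$, in a quantum
Metropolis algorithm. Lemma~\ref{lem:rewind} is a version of
Marriott--Watrous rewinding~\cite{MW05}, which has been used to restore pure
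states~\cite{FGH10} and to reject Metropolis moves~\cite{TOV11}. Keeping the
acceptance probability in $[\frac14,\frac34]$ so that rewinding ends quickly is
also a known device; see~\cite{CMSZ21}. The random phase shift in
Lemma~\ref{lem:meter} appears in~\cite{LdW22,ACGN22}. Our contribution is
Lemma~\ref{lem:slice}, which we have not found elsewhere. It shows that slicing
makes every observable commute with the state after a cutoff, even when energy
is resolved only to the scale of the temperature.

\subsection{Problem setup}

We use the model of~\cite{CG26}. Let $H$ be an $n$-qubit Hamiltonian, let
$\beta\ge0$, and put $\rho=e^{-\beta H}/\tr[e^{-\beta H}]$. Let $A_1,\dots,A_M$
be Hermitian with $\|A_i\|\le1$. Three resources are counted.
\begin{itemize}
\item \textbf{(Samples.)} Independent copies of $\rho$.
\item \textbf{(Simulation time.)} Controlled evolutions $e^{\ri H\tau}$ with
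$\tau\in\mathbb R$, each charged $|\tau|$.
\item \textbf{(Queries.)} Controlled uses of $U_i$ and $U_i^\dagger$, where
$U_i$ is a block-encoding of $A_i$. This means that $U_i$ is a unitary on the
system and an ancilla register with $\bra0U_i\ket0=A_i$, where $\ket0$ is a
state of the ancillas.
\end{itemize}
As in~\cite{CG26}, the circuit may depend on an upper bound for $\|H\|$. The
notation $\widetilde\CO$ hides factors polylogarithmic in $M$, $1/\veps$ and
$1/\delta$.

\subsection{Main results}

\begin{thm}[{Chen and Gily\'en~\cite[Theorem 1]{CG26}, with explicit logarithms}]
\label{thm:main}
Let $0<\veps,\delta\le\frac12$. There is a protocol that, with probability at
least $1-\delta$, estimates every $\tr[\rho A_i]$ to within $\veps$. Its
worst-case costs are
\begin{align*}
S&=\CO\big(\log(M/\delta)/\veps^2\big)&&\text{samples},\\
b&=\CO\big(MS\log(M/\veps)\big)=\widetilde\CO(M/\veps^2)&&\text{queries},\\
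t&=\CO\big(\beta MS\log^2(M/\veps)\big)=\widetilde\CO(\beta M/\veps^2)
&&\text{simulation time}.
\end{align*}
The same measurement is applied independently to each copy. It treats the
observables in order, and does not need $U_i$ until it reaches $A_i$.
\end{thm}

In particular, a fixed list of observables may be revealed online. The bounds
stated in~\cite{CG26} allow further factors polylogarithmic in $\beta$ and
$\|H\|$, which do not arise here.

\paragraph{Proof ideas.}
Take $\beta=1$, and suppose for a moment that energy could be measured exactly.
Measure it, add an exponential random variable of mean one, and remember only
the sum $T$. An eigenstate of energy $E\le T$ has prior weight proportional to
$e^{-E}$ and likelihood $e^{-(T-E)}$. The product does not depend on $E$. Given
$T$, the state is therefore proportional to the projector $\Pi$ onto energies at
most $T$. We could now measure $\Pi A_1\Pi,\dots,\Pi A_M\Pi$ in succession, and
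each measurement would leave the state unchanged on average.

Exact energy measurements are too expensive, but the argument tolerates errors
of constant size, for two reasons. First, convolving an exponential density with
bounded noise leaves its tail \emph{exactly} exponential, so the state is still
flat below a slightly lower threshold. Second, we do not need $\Pi$ itself. It
is enough to apply $A_i$ only when a second rough energy reading lies safely
below the threshold. Averaged over $T$, every eigenstate passes this test with
the same constant probability $\kappa$. Thus all expectations are multiplied by
$\kappa$, and we learn $\kappa$ by adding the identity to the list of
observables.

\section{Discussion}

The measurements of~\cite{CG26} preserve $\rho$ one at a time. Ours share one
classical number $T$ per copy and preserve the state conditioned on it. This
freedom is what removes the need for~\eqref{eq:reject}.

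The circuit is correspondingly plain. Apart from the oracle calls, it consists
of phase estimation, comparisons with $T$, single-qubit rotations, and tests of
whether the ancillas have returned to their initial state. The norm of $H$
enters only through the size of the phase estimation register, logarithmically.
Within a copy, the circuit uses intermediate measurements and classical control.

The detailed-balanced construction retains advantages beyond
Theorem~\ref{thm:main}. It can be interleaved with a Gibbs sampler to obtain
autocorrelation bounds along one trajectory~\cite{JLL26,CJLY26}, whereas we make
no claim of detailed balance. Its constant in the sample bound is also far
smaller than ours, which we have not optimized. Finally, \cite[Theorem 2]{CG26}
gives a matching black-box lower bound on $S$. That is a separate result, which
we neither use nor reprove.

\section{Methods}

Replacing $H$ by $\beta H$, we assume from now on that $\rho\propto e^{-H}$. A
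unit of simulation time for the new Hamiltonian costs $\beta$ units for the
original one. Write $H=\sum_E E\,P_E$ for the spectral decomposition.

\subsection{Making the observables commute with the state}

We use phase estimation in the following form. The short derivation from the
textbook statement is in Appendix~\ref{apx:meter}.

\begin{lem}[A rough energy meter]\label{lem:meter}
Let $0<\eta\le\frac12$. There are a unitary $W=\sum_E P_E\otimes W_E$ on the
system and a finite register, and known real labels $y(z)$ for the basis states
of the register, both depending on a classical random seed, such that:
\begin{itemize}
\item[(a)] For every seed, $\bra zW_E\ket0=0$ unless $|y(z)-E|\le1$.
\item[(b)] If the seed is random and $z$ is obtained by measuring $W_E\ket0$,
then the distribution of the error $\xi=y(z)-E$ does not depend on $E$.
\item[(c)] For every seed, a unitary circuit with simulation time
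$\CO(\log(1/\eta))$ is within $\eta$ of $W$ in operator norm.
\end{itemize}
\end{lem}

We work with the ideal unitary $W$ and account for $\eta$ at the end. To
\emph{read the meter} is to draw a seed, apply $W$ with the register in $\ket0$,
measure $z$, and report $y(z)$. For a given seed the Kraus operators are
\[
K_z=\sum_E\bra zW_E\ket0\,P_E .
\]
They are functions of $H$, so reading the meter does not disturb an energy
eigenstate.

\begin{lem}[Slicing a Gibbs state]\label{lem:slice}
Read the meter on $\rho$, obtaining $Y$. Draw an independent exponential random
variable $X$ of mean one, and set $T=Y+X-1$. Let $\rho_T$ be the resulting state
of the system conditioned on $T$ alone. For a Hermitian $A$, draw a fresh seed
and use its labels and Kraus operators to define
\begin{equation}\label{eq:B}
B=\sum_{z:\;y(z)\le T-1}K_z^\dagger AK_z .
\end{equation}
Then:
\begin{itemize}
\item[(a)] $B$ commutes with $\rho_T$, for every value of $T$ and of the fresh
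seed.
\item[(b)] Averaging over $T$ and the seed,
$\BE\,\tr[\rho_TB]=\kappa\,\tr[\rho A]$, where $\kappa\ge e^{-4}$ does not
depend on $A$.
\item[(c)] If $U$ block-encodes $A$, then $B$ has a block-encoding that uses
each of $W$, $U$ and $W^\dagger$ once.
\end{itemize}
\end{lem}

\begin{proof}
Regard $\rho$ as a random member $\ket j$ of an eigenbasis of $H$, with energy
$E_j$ and probability $p_j\propto e^{-E_j}$.

(a) Given $j$, we have $T-E_j=\xi+X-1$. By Lemma~\ref{lem:meter}(b), its density
\[
q(x)=\BE_\xi\big[e^{-(x+1-\xi)}\,\mathbf 1\{x+1-\xi\ge0\}\big]
\]
is the same for all $j$. Since $\xi\le1$, the indicator equals one whenever
$x\ge0$. Hence $q(x)=ce^{-x}$ for $x\ge0$, with $c=\BE\,e^{\xi-1}$. Bayes' rule
gives
\[
\rho_T\;\propto\;\sum_j e^{-E_j}q(T-E_j)\,\ket j\bra j,
\]
and every coefficient with $E_j\le T$ equals $ce^{-T}$. Thus $\rho_T$ acts as a
scalar on the range of $\Pi=\sum_{E\le T}P_E$. By Lemma~\ref{lem:meter}(a), each
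$K_z$ in~\eqref{eq:B} satisfies $K_z=K_z\Pi$, so $B=\Pi B\Pi$. Both $\rho_TB$
and $B\rho_T$ therefore equal that scalar times $B$.

(b) Since $\ket j$ is an eigenvector of every $K_z$,
\[
\bra jB\ket j=\bra jA\ket j\sum_{z:\;y(z)\le T-1}|\bra zW_{E_j}\ket0|^2 .
\]
Averaged over the seed, the sum is the probability that $E_j+\xi'\le T-1$, where
$\xi'$ is an independent copy of $\xi$. Substituting $T=E_j+\xi+X-1$ cancels
$E_j$. So
\[
\BE\,\tr[\rho_TB]=\kappa\sum_jp_j\bra jA\ket j,
\qquad\text{where}\quad
\kappa=\Pr[X\ge2+\xi'-\xi]\ge\Pr[X\ge4]=e^{-4}.
\]

(c) Apply $W$, flip a flag qubit if $y(z)>T-1$, apply $U$ with its own ancillas,
and apply $W^\dagger$. The block in which all ancillas start and end in $\ket0$
is~\eqref{eq:B}.
\end{proof}

\begin{rmk}
Later steps must depend on the first reading only through $T$. Conditioned also
on $Y$, or on the first seed, the state need not be flat.
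\end{rmk}

\subsection{Measuring a commuting observable by rewinding}

A single Hadamard test on a block-encoding of $B$ may disturb even an
eigenvector of $B$, because the ancillas need not return to their initial state.
Following~\cite{MW05}, we keep measuring until they do.

\begin{lem}[Rewinding]\label{lem:rewind}
Let $V$ be a block-encoding of a Hermitian $B$. There is a measurement with
outcome $s\in\{\pm1\}$ that proceeds in rounds, each using one controlled $V$
and one controlled $V^\dagger$, such that on any state $\sigma$ commuting with
$B$:
\begin{itemize}
\item[(a)] $\BE\,s=\frac12\tr[\sigma B]$.
\item[(b)] The final state of the system, averaged over all outcomes, is
$\sigma$.
\item[(c)] More than $\ell$ rounds are needed with probability at most
$(5/8)^\ell$.
\end{itemize}
\end{lem}

\begin{proof}
Add one qubit to the ancillas of $V$, and put
\[
R=V\otimes\ket1\bra0+V^\dagger\otimes\ket0\bra1,
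\qquad
\ket\chi=\ket0\otimes\big(\cos\tfrac\pi{12}\ket0+\sin\tfrac\pi{12}\ket1\big).
\]
Then $R=R^\dagger$, $R^2=I$ and $\bra\chi R\ket\chi=\sin(\pi/6)B=B/2$. Start the
ancillas in $\ket\chi$. In each round, first perform the projective measurement
$\{(I\pm R)/2\}$ by a Hadamard test on $R$. Then perform $\{Q,I-Q\}$, where
$Q=I\otimes\ket\chi\bra\chi$, and stop if the outcome is $Q$. Let $s$ be the
sign observed in the first round.

The state $\sigma$ is a mixture of eigenvectors of $B$. By linearity it suffices
to treat one of them, say $\frac12B\ket v=\lambda\ket v$ with
$|\lambda|\le\frac12$. Put $\ket\psi=\ket v\ket\chi$ and
$\mu=\sqrt{1-\lambda^2}$. Then $\BE\,s=\bra\psi R\ket\psi=\lambda$, which
proves~(a). Since $QR\ket\psi=\lambda\ket\psi$, there is a unit vector
$\ket{\psi^\perp}$ with $Q\ket{\psi^\perp}=0$ and
\[
R\ket\psi=\lambda\ket\psi+\mu\ket{\psi^\perp},
\qquad
R\ket{\psi^\perp}=\mu\ket\psi-\lambda\ket{\psi^\perp}.
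\]
The second identity follows from the first and $R^2=I$. So, up to a sign, every
round ends either in $\ket\psi$, and we stop, or in $\ket{\psi^\perp}$, and we
continue. A round switches between these two states with probability
$2(\mu/2)^2\in[\frac38,\frac12]$. From either state it therefore stops with
probability at least $\frac38$, which proves~(c). In particular we stop almost
surely, and the system is then in $\ket v$, which proves~(b).
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $A_0=U_0=I$ and $a_i=\tr[\rho A_i]$. Do the following on each copy of
$\rho$.
\begin{enumerate}
\item Generate the threshold $T$ as in Lemma~\ref{lem:slice}.
\item For $i=0,\dots,M$, draw a fresh seed, let $B_i$ be the
operator~\eqref{eq:B} for $A_i$, and measure it by Lemma~\ref{lem:rewind}. Call
the outcome $s_i$.
\end{enumerate}
Let $\bar s_i$ be the average of $s_i$ over the $S$ copies. The estimate of
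$a_i$ is $\bar s_i/\bar s_0$, or zero if $\bar s_0=0$.

\emph{The ideal protocol.} Condition on $T$. By Lemmas~\ref{lem:slice}(a)
and~\ref{lem:rewind}(b), each measurement in step~2 maps $\rho_T$ to itself,
whatever its seed. By induction, the state entering each measurement is $\rho_T$
once the earlier seeds and outcomes are averaged out.
Lemmas~\ref{lem:rewind}(a) and~\ref{lem:slice}(b) then give
\begin{equation}\label{eq:mean}
\BE\,s_i=\kappa a_i/2\qquad(0\le i\le M).
\end{equation}

\emph{The implemented protocol.} Set $\gamma=e^{-4}\veps/24$. We make two
changes. First, we end each measurement after at most
$\ell=\lceil\log_{8/5}(2(M+1)/\gamma)\rceil$ rounds. By
Lemma~\ref{lem:rewind}(c) and a union bound, this affects a given copy with
probability at most $\gamma/2$. A copy now needs at most $N=4\ell(M+1)+1$ uses
of $W$ or $W^\dagger$, possibly controlled. Second, we replace each of these by
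the circuit of Lemma~\ref{lem:meter}(c), or its inverse, with
$\eta=\gamma/(2N)$. Each replacement changes the distribution of
$(s_0,\dots,s_M)$ by at most $\eta$ in total variation distance. The total
change for one copy is thus at most $\gamma$, and~\eqref{eq:mean} holds up to an
error of $2\gamma$.

\emph{Accuracy.} For fixed $i$, the signs $s_i$ from different copies are
independent. Hoeffding's inequality gives
$\Pr[|\bar s_i-\BE\,s_i|>\gamma]\le2e^{-S\gamma^2/2}$. Take
$S=\lceil2\gamma^{-2}\ln(2(M+1)/\delta)\rceil$. By a union bound, with
probability at least $1-\delta$,
\[
|\bar s_i-\kappa a_i/2|\le3\gamma\qquad\text{for all }0\le i\le M.
\]
Recall that $a_0=1$, $|a_i|\le1$ and $\gamma\le\kappa\veps/24$. On this event we
have $\bar s_0\ge\kappa/4$ and $|\bar s_i-a_i\bar s_0|\le6\gamma$. Hence
$|\bar s_i/\bar s_0-a_i|\le24\gamma/\kappa\le\veps$ for every $i$.

\emph{Cost.} Each copy takes at most $2\ell M$ queries, and simulation time
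$\CO(\beta N\log(1/\eta))$ for the original Hamiltonian. Both $\ell$ and
$\log(1/\eta)$ are $\CO(\log(M/\veps))$. Multiplying by $S$ gives the stated
bounds on $b$ and $t$.
\end{proof}

\appendix
\section{The energy meter from textbook phase estimation}\label{apx:meter}

Phases, and distances between them, are taken on the circle
$\mathbb R/2\pi\mathbb Z$.

\begin{prop}[Phase estimation~\cite{CEMM98,NWZ09}]\label{prop:qpe}
Let $0<\alpha,p\le\frac12$. There are a unitary circuit and a decoding map
$z\mapsto\hat\phi(z)$ on the basis states of its register with the following
properties. The circuit acts on the system only through
$\CO(\alpha^{-1}\log(1/p))$ controlled applications of a unitary $G$. On an
eigenvector of $G$ with eigenvalue $e^{\ri\phi}$, it applies to the register a
unitary $C_\phi$ that depends only on $\phi$. Measuring $C_\phi\ket0$ gives a
$z$ with $\hat\phi(z)$ within $\alpha$ of $\phi$, except with probability at
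most $p$.
\end{prop}

This is the usual circuit of accuracy $\alpha/3$, run $\CO(\log(1/p))$ times on
separate registers. The decoder returns an estimate lying within $2\alpha/3$ of
more than half of the estimates, if there is one.

\begin{proof}[Proof of Lemma~\ref{lem:meter}]
Take a known $\Lambda\ge\|H\|+2$, and set $\alpha=1/\Lambda$ and $p=\eta^2/2$.
For each $\phi$, let $u=C_\phi\ket0$, and let $u'$ be its normalized projection
onto the basis states $z$ with $\hat\phi(z)$ within $\alpha$ of $\phi$. The
inner product of $u$ and $u'$ is real and at least $\sqrt{1-p}$, so
$\|u-u'\|\le\sqrt{2p}=\eta$. The plane rotation taking $u$ to $u'$ is at
distance $\|u-u'\|$ from the identity. Composing it with $C_\phi$ gives a
unitary $C'_\phi$ with $C'_\phi\ket0=u'$ and $\|C'_\phi-C_\phi\|\le\eta$.

The seed is a uniformly random phase $\theta$. Define
\[
W_E=C'_{\theta+E/\Lambda},
\qquad
y(z)=\Lambda\cdot\big(\text{the representative of }\hat\phi(z)-\theta
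\text{ in }(-\pi,\pi]\big).
\]
Fix an energy $E$ and put $\phi=\theta+E/\Lambda$. If $\bra zW_E\ket0\ne0$, then
$\hat\phi(z)=\phi+d$ for a real $d$ with $|d|\le1/\Lambda$. Since
$|E/\Lambda+d|\le1<\pi$, we get $y(z)=E+\Lambda d$, which proves~(a). Given
$\theta$, the distribution of $d$ is determined by $\phi$, and $\phi$ is uniform
on the circle whatever $E$ is. This proves~(b).

For~(c), run the circuit of Proposition~\ref{prop:qpe} with
$G=e^{\ri\theta}e^{\ri H/\Lambda}$. It equals
$\sum_EP_E\otimes C_{\theta+E/\Lambda}$, which is within $\eta$ of $W$. It
applies $G$ a total of $\CO(\Lambda\log(1/\eta))$ times, each for simulation
time $1/\Lambda$.
\end{proof}

\begin{rmk}
An analysis in~\cite{TOV11} assumed a boosted, shift-invariant phase estimation
unitary, which was shown in~\cite{CKBG23} to be unattainable.
Lemma~\ref{lem:meter} asks for less. Only the distribution of the reading is
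shift invariant, and only after averaging over the seed. The amplitudes, and the
other contents of the register, may depend on $E$ in any way.
\end{rmk}

\end{document}
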